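\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Fb}{\overline{F}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The IFRA and DFRA properties for randomly stopped renewal processes and for damage models with a random threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N$ be a renewal process and let $T$ be an independent random time. We prove that $N(T)$ has increasing failure rate average (IFRA) whenever $T$ has, whatever the interarrival distribution. This answers a question on shock models with a random threshold left open by Esary, Marshall and Proschan in 1973. We prove the same for decreasing failure rate average (DFRA). Both results extend to dependent interarrival times. The IFRA property is preserved if the conditional law of the next interarrival time grows stochastically when past interarrival times are enlarged or new ones are inserted among them. The DFRA property is preserved if the successive conditional laws decrease stochastically along almost every path. We give applications to wear and repair models, and show that exactly five of twelve classical ageing classes are preserved by all renewal processes.
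\end{abstract}

\section{Introduction}

Increasing failure rate average (IFRA) is the usual description of wear-out in reliability. It was introduced by Birnbaum, Esary and Marshall \cite{BEM}, who showed that it gives the smallest class which contains the exponential distributions and is closed under limits and the formation of coherent systems. Its second justification is due to Esary, Marshall and Proschan \cite{EMP}. Suppose that a device receives shocks according to a Poisson process, that the shocks cause independent and identically distributed (i.i.d.) damages, and that the device fails when the total damage exceeds a fixed threshold. Then its lifetime is IFRA, for every damage distribution.

In practice the threshold $T$ varies from one device to another. The number of shocks survived is then $N(T)$, where $N$ is the renewal process whose interarrival times are the damages. Section 5 of \cite{EMP} asks for which $T$ this number is IFRA for every damage distribution. It is shown there that increasing failure rate (IFR) of $T$ is sufficient and that IFRA is necessary. Whether IFRA is sufficient was left open and, to our knowledge, has remained so. The aim of this paper is to prove that it is, and to prove the corresponding statement for decreasing failure rate average (DFRA).

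The ageing properties of $N(T)$ have been studied by many authors. Conditions on the process under which the IFR property is preserved were given by Ross, Shanthikumar and Zhu \cite{RSZ} and by Bad\'{\i}a \cite{Ba}. Wear in continuous time with a random threshold was considered by Abdel-Hameed \cite{AH} and by Sang\"uesa, Bad\'{\i}a and Cha \cite{SBC}. For fixed thresholds, the IFRA theorem of \cite{EMP} was extended to systems, to general damage functions and to Markov processes in \cite{MS}, \cite{Ro} and \cite{SS}. On the side of negative ageing, Bad\'{\i}a and Sang\"uesa \cite{BS08} proved that renewal processes preserve the decreasing failure rate (DFR) property.

Our point of departure is the extension of this last result to dependent interarrival times, under an association condition in \cite{BS12a} and for decreasing conditional laws in \cite{BS12b}. The proofs in those papers condition on the past, and use the fact that the residual life of a DFR time is again DFR. This step is not available for IFRA or DFRA times. Total positivity, the other standard tool, needs assumptions on the interarrival distribution, such as a log-concave density.

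The IFRA result is Theorem \ref{thifra}. Its proof is short: we delete one interarrival time at a time and apply the Loomis--Whitney inequality. It holds when the conditional law of the next interarrival time is increasing in the history, in a sense which includes the dependent damage model of \cite{EMP}. The DFRA result is Theorem \ref{thdfra}. It holds under the condition on the process used in \cite[Prop.\ 3.4]{BS12b}, namely that the conditional laws decrease along almost every path. Here the required inequality goes in the direction opposite to Loomis--Whitney, and a different argument is needed. Together, the two theorems give a characterization (Corollary \ref{corenew}):
\begin{quote}
$N(T)$ is IFRA (DFRA) for every renewal process $N$ independent of $T$ if and only if $T$ is IFRA (DFRA).
\end{quote}

Section 5 contains applications to Poisson shocks, to wear processes (including all subordinators), to coherent systems and to imperfect repair. In Section 6 we show by examples that two natural variants of our dependence conditions are not sufficient, and we decide which of twelve classical ageing classes are preserved by all renewal processes (Theorem \ref{thclass}). We begin with the definitions.

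\section{Preliminaries}

Let $X_1,X_2,\dots$ be nonnegative random variables, called interarrival times, and put $S_0=0$ and $S_n=X_1+\dots+X_n$. The associated counting process is
\[N(t)=\sup\{n: S_n\le t\},\qquad t\ge0,\]
where the value $\infty$ is allowed. It is a renewal process when the $X_n$ are i.i.d. Throughout, $T$ is a nonnegative random variable independent of the process, and
\[\Fb(x):=P(T\ge x),\qquad x\ge 0.\]
With this left-continuous version of the survival function we have $\Fb(0)=1$ and, with no condition on atoms,
\begin{equation}P_n:=P(N(T)\ge n)=E\,\Fb(S_n),\qquad n=0,1,\dots.\label{pn}\end{equation}
Monotonicity is always understood in the weak sense.

\begin{defn}\label{deffra}
$T$ is \emph{IFRA} (\emph{DFRA}) if $\Fb(x)^{1/x}$ is decreasing (increasing) in $x>0$. The count $N(T)$ is \emph{d-IFRA} (\emph{d-DFRA}) if $P_n^{1/n}$ is decreasing (increasing) in $n\ge1$.
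\end{defn}

\begin{rem}\rm Taking one-sided limits shows that the definition is unchanged if $\Fb(x)$ is replaced by $P(T>x)$. We shall often write
\begin{equation}\Fb(x)=e^{-xg(x)},\qquad x>0,\label{defg}\end{equation}
where $g(x)\in[0,\infty]$ is the failure rate average. Thus $T$ is IFRA (DFRA) exactly when $g$ is increasing (decreasing).
\end{rem}

The following classes are needed only in Sections 5 and 6 (see \cite{BP} and \cite{Kl}).

\begin{defn}\label{defother}
Put $M(x)=\int_x^\infty\Fb(y)\,dy$ and $\mu=M(0)$. Then $T$ is
\begin{enumerate}
\item \emph{IFR} if $\Fb$ is log-concave on $[0,\infty)$;
\item \emph{new better than used} (NBU) if $\Fb(x+y)\le\Fb(x)\Fb(y)$ for $x,y\ge0$;
\item of \emph{decreasing mean residual life} (DMRL) if $M/\Fb$ is decreasing on $\{\Fb>0\}$;
\item \emph{NBU in expectation} (NBUE) if $M\le\mu\Fb$;
\item \emph{harmonic NBUE} (HNBUE) if $M(x)\le\mu e^{-x/\mu}$ for $x\ge0$.
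\end{enumerate}
In 3--5 we assume $0<\mu<\infty$. The dual classes DFR, NWU, IMRL, NWUE and HNWUE are defined by the opposite conditions. The discrete classes, with prefix d-, are obtained on replacing $\Fb(x)$ by $P_n$, $M(x)$ by $M_n=\sum_{k\ge n}P_k$, $\mu$ by $M_0$, and $e^{-x/\mu}$ by $(1-1/M_0)^n$.
\end{defn}

In both settings DMRL implies NBUE, which implies HNBUE, and likewise for the duals.

For probability laws $\nu,\nu'$ on $[0,\infty)$ we write $\nu\le_{ST}\nu'$ if $\nu(t,\infty)\le\nu'(t,\infty)$ for all $t$. The quantile function of $\nu$ is $\xi(u)=\inf\{t:\nu[0,t]\ge u\}$, $0<u<1$. We have $\nu\le_{ST}\nu'$ if and only if the quantile functions satisfy $\xi\le\xi'$. We denote by $U_1,U_2,\dots$ independent uniform random variables on $(0,1)$, so that $\xi(U_i)$ has law $\nu$.

Finally, we state the inequality of Loomis and Whitney \cite{LW}, in the form given by Finner \cite{Fi} for general product measures.

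\begin{lemma}\label{lelw}
Let $n\ge1$ and let $V_1,\dots,V_{n+1}$ be independent random elements. For each $i$, let $f_i\ge0$ be a measurable function of $(V_j)_{j\ne i}$. Then
\[E\prod_{i=1}^{n+1}f_i^{1/n}\le\prod_{i=1}^{n+1}(Ef_i)^{1/n}.\]
\end{lemma}

\section{IFRA property under increasing conditions on the interarrival times}

A \emph{history} is a finite, possibly empty, sequence $\mathbf x=(x_1,\dots,x_k)$ of nonnegative numbers. We describe the process by probability kernels $\nu_{\mathbf x}$, where $\nu_{\mathbf x}$ is the law of $X_{k+1}$ given $(X_1,\dots,X_k)=\mathbf x$. In particular $\nu_\emptyset$ is the law of $X_1$.

\begin{defn}
For histories $\mathbf x=(x_1,\dots,x_k)$ and $\mathbf y=(y_1,\dots,y_l)$ we write $\mathbf x\preceq\mathbf y$ if there are indices $i_1<\dots<i_k$ such that $x_j\le y_{i_j}$ for all $j$. The process is \emph{increasing in its history} if the kernels can be chosen so that $\nu_{\mathbf x}\le_{ST}\nu_{\mathbf y}$ whenever $\mathbf x\preceq\mathbf y$.
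\end{defn}

\begin{rem}\label{remarkov}\rm This condition holds if $\nu_{\mathbf x}$ depends only on $k$ and on $x_1+\dots+x_k$, and is stochastically increasing in both. That is the dependent damage model of \cite[Section 4]{EMP}. It includes renewal processes, and independent interarrival times with $X_1\le_{ST}X_2\le_{ST}\cdots$.
\end{rem}

The next lemma compares $S_{n+1}$ with $n+1$ copies of $S_n$.

\begin{lemma}\label{ledel}
Let the process be increasing in its history, and let $n\ge1$. There are nonnegative functions $S,S^{(1)},\dots,S^{(n+1)}$ of $(U_1,\dots,U_{n+1})$ such that
\begin{description}
\item{a)} $S$ is distributed as $S_{n+1}$, and each $S^{(i)}$ as $S_n$;
\item{b)} $S^{(i)}$ does not depend on $U_i$;
\item{c)} $S^{(i)}\le S$ for each $i$, and $\sum_{i=1}^{n+1}S^{(i)}\le nS$.
\end{description}
\end{lemma}

{\bf Proof:} Let $\xi(\mathbf x,\cdot)$ be the quantile function of $\nu_{\mathbf x}$. Define recursively
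\[Y_j=\xi\big((Y_l)_{l<j},U_j\big),\qquad j=1,\dots,n+1,\]
and, for each $i$,
\[Y^{(i)}_j=\xi\big((Y^{(i)}_l)_{l<j,\,l\ne i},U_j\big),\qquad j\ne i.\]
Put $S=\sum_jY_j$ and $S^{(i)}=\sum_{j\ne i}Y^{(i)}_j$. Then a) and b) hold by construction. If $Y^{(i)}_l\le Y_l$ for all $l<j$ with $l\ne i$, then $(Y^{(i)}_l)_{l<j,\,l\ne i}\preceq(Y_l)_{l<j}$, and hence $Y^{(i)}_j\le Y_j$. By induction this holds for every $j\ne i$. Therefore $S^{(i)}\le S-Y_i$, and summing over $i$ gives c). $\quad\Box$

\medskip We can now prove the first main result.

\begin{theorem}\label{thifra}
Let $\{N(t):t\ge0\}$ be a counting process and let $T$ be independent of it. Assume that
\begin{description}
\item{a)} $T$ is IFRA;
\item{b)} the process is increasing in its history.
\end{description}
Then $N(T)$ is d-IFRA.
\end{theorem}

{\bf Proof:} Fix $n\ge1$ and take the variables of Lemma \ref{ledel}. We claim that
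\begin{equation}\Fb(S)\le\prod_{i=1}^{n+1}\Fb(S^{(i)})^{1/n}.\label{point}\end{equation}
This is clear if $S=0$ or $\Fb(S)=0$. Otherwise $g(S)<\infty$, and since $g$ is increasing and $S^{(i)}\le S$ we have $\Fb(S^{(i)})\ge e^{-S^{(i)}g(S)}$. By part c) of the lemma, the product in (\ref{point}) is then at least $e^{-Sg(S)}=\Fb(S)$.

Take expectations in (\ref{point}) and apply Lemma \ref{lelw} with $f_i=\Fb(S^{(i)})$. By (\ref{pn}) we obtain $P_{n+1}\le P_n^{(n+1)/n}$. $\quad\Box$

\begin{rem}\rm For a renewal process and a constant $T$, the function $\Fb(S)$ is the indicator of a family of configurations closed under deletion. The use of the Loomis--Whitney inequality for such hereditary families is well known in combinatorics (see Bollob\'as and Thomason \cite{BT}). Inequality (\ref{point}) says that IFRA is a suitable substitute for heredity when the threshold is random.
\end{rem}

\section{DFRA property under decreasing conditions on the interarrival times}

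In this section we show that $P_{n-1}\le P_n^{(n-1)/n}$ when $T$ is DFRA and the conditional laws of the interarrival times decrease. The idea is to freeze the conditional law after $j$ steps, which makes the remaining interarrival times exchangeable, and then to move $j$ one step at a time. We first construct a quantity which can be followed through these steps.

Until the proof of Theorem \ref{thdfra}, we fix a number $\lambda\in(0,1]$ and assume that the function $g$ in (\ref{defg}) is finite and decreasing. We shall use the identities
\begin{equation}\Fb(x)=\int_{g(x)}^\infty xe^{-\theta x}\,d\theta,\qquad 1-\Fb(x)=\int_0^{g(x)}xe^{-\theta x}\,d\theta,\qquad x>0.\label{layer}\end{equation}

\begin{defn}
Let $\xi:(0,1)\to(0,\infty)$ and $w:(0,\infty)\times(0,1)\to[0,1]$ be measurable, and put $m(\theta)=\int_0^1e^{-\theta\xi(u)}du$. The pair $(\xi,w)$ is \emph{admissible} if, for all $\theta$ and $u$,
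\begin{equation}w(\theta,u)\le e^{-\theta\xi(u)}\qquad\text{and}\qquad\int_0^1w(\theta,v)\,dv=\min\{m(\theta),\lambda\}.\label{adm}\end{equation}
\end{defn}

Thus $w(\theta,\cdot)$ is the exponential weight, reduced when necessary so that its mass does not exceed $\lambda$. Along a decreasing sequence, the reductions can be made in a monotone way.

\begin{lemma}\label{leweights}
Let $\xi_1\ge\xi_2\ge\cdots$ be positive measurable functions on $(0,1)$. There are $w_1\le w_2\le\cdots$ such that each pair $(\xi_j,w_j)$ is admissible and $w_j$ depends only on $\xi_1,\dots,\xi_j$.
\end{lemma}

{\bf Proof:} Put $w_0=0$. Given $w_{j-1}$, write $m_j(\theta)=\int_0^1e^{-\theta\xi_j(u)}du$ and $c_j(\theta)=\int_0^1w_{j-1}(\theta,u)du$, and define
\begin{equation}w_j(\theta,u)=(1-\alpha)w_{j-1}(\theta,u)+\alpha e^{-\theta\xi_j(u)},\label{wj}\end{equation}
where $\alpha=1$ if $m_j(\theta)\le\lambda$, and $\alpha=(\lambda-c_j(\theta))/(m_j(\theta)-c_j(\theta))$ otherwise. By induction, $c_j\le\lambda$ and $w_{j-1}\le e^{-\theta\xi_j}$. Hence $\alpha\in[0,1]$ and $w_{j-1}\le w_j\le e^{-\theta\xi_j}$. The choice of $\alpha$ gives the second condition in (\ref{adm}). $\quad\Box$

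\medskip For an admissible pair, an integer $r\ge1$ and $s\ge0$, put $Y_i=\xi(U_i)$ and define the bounded functions
\begin{align}
A_r(s;\xi)&=E\,\Fb(s+Y_1+\dots+Y_r),\label{defa}\\
B_r(s;\xi,w)&=\lambda^r-E\int_0^{g(s+Y_1+\dots+Y_r)}se^{-\theta s}\prod_{i=1}^rw(\theta,U_i)\,d\theta.\label{defb}
\end{align}
We omit $\xi$ and $w$ from the notation when they are fixed.

\begin{lemma}\label{lemono}
Let $(\xi,w)$ and $(\xi',w')$ be admissible.
\begin{description}
\item{a)} $B_r(0)=\lambda^r$, and $B_1(s)\ge\lambda\Fb(s)$ for $s>0$.
\item{b)} If $\xi'\le\xi$ and $w'\ge w$, then
\[A_r(s;\xi')\ge A_r(s;\xi)\qquad\text{and}\qquad B_r(s;\xi',w')\le B_r(s;\xi,w).\]
\end{description}
\end{lemma}

{\bf Proof:} The value at $s=0$ is immediate. For $s>0$ we have $g(s+Y_1)\le g(s)$, so that (\ref{adm}) and (\ref{layer}) give
\[B_1(s)\ge\lambda-\int_0^{g(s)}se^{-\theta s}\,Ew(\theta,U_1)\,d\theta\ge\lambda-\lambda(1-\Fb(s))=\lambda\Fb(s).\]
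In b), the first inequality holds because $\Fb$ is decreasing. The second holds because passing to $(\xi',w')$ increases both the integrand and the upper limit of the integral in (\ref{defb}). $\quad\Box$

\medskip The following inequality is the main step. It is the place where exchangeability is used.

\begin{prop}\label{prav}
For every admissible pair, every $r\ge2$ and every $s\ge0$,
\begin{equation}r\,EB_{r-1}(s+Y_1)\le(r-1)B_r(s)+A_r(s).\label{aver}\end{equation}
\end{prop}

{\bf Proof:} Write the integral in (\ref{defb}) as an integral over $(0,\infty)$ minus an integral over the complementary half-line. By (\ref{adm}) this gives $B_k=C_k+D_k$ for $k\ge1$, where
\begin{align*}
C_k(s)&=\lambda^k-\int_0^\infty se^{-\theta s}\min\{m(\theta),\lambda\}^k\,d\theta,\\
D_k(s)&=E\int_{g(s+Y_1+\dots+Y_k)}^\infty se^{-\theta s}\prod_{i=1}^kw(\theta,U_i)\,d\theta.
\end{align*}
We treat the two terms separately.

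As $\xi$ is positive and finite, $m$ decreases continuously from 1 to 0. Let $\theta_0\ge0$ satisfy $m(\theta_0)=\lambda$. For $s>0$, integration by parts yields
\[C_k(s)=\int_{\theta_0}^\infty se^{-\theta s}\big(\lambda^k-m(\theta)^k\big)d\theta=k\int_{\theta_0}^\infty e^{-\theta s}m(\theta)^{k-1}|m'(\theta)|\,d\theta.\]
The last expression is also valid at $s=0$, where it equals $\lambda^k$. Since $Ee^{-\theta(s+Y_1)}=e^{-\theta s}m(\theta)$, it follows that
\begin{equation}r\,EC_{r-1}(s+Y_1)=(r-1)C_r(s).\label{cpart}\end{equation}

Now put $S=s+Y_1+\dots+Y_r$ and $t_i=t_i(\theta)=w(\theta,U_i)e^{\theta Y_i}$. By (\ref{adm}), $0\le t_i\le1$. From the definitions and (\ref{layer}),
\[D_r(s)=E\int_{g(S)}^\infty e^{-\theta S}\,s\prod_{i=1}^rt_i\,d\theta,\qquad A_r(s)=E\int_{g(S)}^\infty e^{-\theta S}\,S\,d\theta.\]
In the same way, using that $S$ is symmetric in $U_1,\dots,U_r$,
\[r\,ED_{r-1}(s+Y_1)=E\int_{g(S)}^\infty e^{-\theta S}\sum_{i=1}^r(s+Y_i)\prod_{l\ne i}t_l\,d\theta.\]
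For $t_1,\dots,t_r\in[0,1]$ we have
\[\sum_{i=1}^r\prod_{l\ne i}t_l\le(r-1)\prod_{i=1}^rt_i+1,\]
because both sides are affine in each variable and the inequality holds at the vertices of the cube. Together with $Y_i\prod_{l\ne i}t_l\le Y_i$, this gives
\[\sum_{i=1}^r(s+Y_i)\prod_{l\ne i}t_l\le(r-1)\,s\prod_{i=1}^rt_i+S.\]
Therefore $r\,ED_{r-1}(s+Y_1)\le(r-1)D_r(s)+A_r(s)$. Adding (\ref{cpart}) proves (\ref{aver}). $\quad\Box$

\medskip We turn to the second main result. The filtration in its statement may carry information other than the interarrival times, such as a random environment or random repairs.

\begin{theorem}\label{thdfra}
Let $\{N(t):t\ge0\}$ be a counting process and let $T$ be independent of it. Let $(\cF_n)_{n\ge0}$ be a filtration such that $X_n$ is $\cF_n$-measurable. Assume that
\begin{description}
\item{a)} $T$ is DFRA;
\item{b)} for all $n\ge1$ and $t\ge0$,
\[P(X_{n+1}>t\mid\cF_n)\le P(X_n>t\mid\cF_{n-1})\quad\text{almost surely.}\]
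\end{description}
Then $N(T)$ is d-DFRA.
\end{theorem}

{\bf Proof:} Fix $n\ge2$. We have to prove that $P_{n-1}\le P_n^{(n-1)/n}$.

We first make two reductions. The functions $\max\{\Fb(x),e^{-Kx}\}$ are DFRA survival functions, and they decrease pointwise to $\Fb$ as $K\to\infty$. By (\ref{pn}) and bounded convergence, we may assume that $g$ is bounded. Then $\Fb$ is continuous at 0. It is also continuous on $(0,\infty)$, since $\Fb(x)^{y/x}\le\Fb(y)\le\Fb(x)$ for $0<x<y$. Replacing each $X_j$ by $X_j+\varepsilon$ preserves b), and we can let $\varepsilon\downarrow0$ afterwards. So we may also assume that the $X_j$ are bounded below by a positive constant.

Put $\lambda=P_n^{1/n}\in(0,1]$. Let $\xi_j$ be the quantile function of a regular conditional law of $X_j$ given $\cF_{j-1}$. By b), used for rational $t$, and right-continuity, we have almost surely $\xi_1\ge\xi_2\ge\dots>0$. Let $w_j$ be given by Lemma \ref{leweights}. The formula (\ref{wj}) shows that $w_j$ is jointly measurable in $(\theta,u)$ and $\cF_{j-1}$. For $j=0,\dots,n-1$ define
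\[a_j=E\,A_{n-j}(S_j;\xi_{j+1}),\qquad b_j=E\,B_{n-j}(S_j;\xi_{j+1},w_{j+1}).\]
Then $a_{n-1}=P_n=\lambda^n$, and Lemma \ref{lemono} a) gives
\begin{equation}b_0=\lambda^n,\qquad b_{n-1}\ge\lambda P_{n-1}.\label{ends}\end{equation}

Let $1\le j\le n-1$ and $r=n-j+1$. Given $\cF_{j-1}$, the quantities $S_{j-1}$, $\xi_j$ and $w_j$ are fixed, and $X_j$ is distributed as $\xi_j(U_1)$. Hence, by Lemma \ref{lemono} b),
\[a_j\ge E\,A_{r-1}(S_{j-1}+X_j;\xi_j)=E\,A_r(S_{j-1};\xi_j)=a_{j-1}.\]
It follows that $a_j\le a_{n-1}=\lambda^n$ for every $j$. Similarly, Lemma \ref{lemono} b) and Proposition \ref{prav}, applied conditionally on $\cF_{j-1}$, give
\[b_j\le E\,B_{r-1}(S_{j-1}+X_j;\xi_j,w_j)\le\frac{r-1}{r}\,b_{j-1}+\frac1r\,a_{j-1}.\]
Since $b_0=\lambda^n$, induction on $j$ shows that $b_j\le\lambda^n$ for all $j\le n-1$. By (\ref{ends}) we conclude that $P_{n-1}\le\lambda^{n-1}$. $\quad\Box$

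\medskip For independent interarrival times, the two theorems take the following form.

\begin{cor}\label{coindep}
Let the interarrival times be independent, and let $T$ be independent of the process.
\begin{description}
\item{a)} If $X_1\le_{ST}X_2\le_{ST}\cdots$ and $T$ is IFRA, then $N(T)$ is d-IFRA.
\item{b)} If $X_1\ge_{ST}X_2\ge_{ST}\cdots$ and $T$ is DFRA, then $N(T)$ is d-DFRA.
\end{description}
\end{cor}

{\bf Proof:} Part a) follows from Theorem \ref{thifra} and Remark \ref{remarkov}. Part b) is Theorem \ref{thdfra} with the natural filtration. $\quad\Box$

\begin{cor}\label{corenew}
$N(T)$ is d-IFRA (d-DFRA) for every renewal process independent of $T$ if and only if $T$ is IFRA (DFRA).
\end{cor}

{\bf Proof:} Sufficiency is contained in Corollary \ref{coindep}. For necessity, take $X_n=h$ for all $n$. Then $\Fb(nh)^{1/n}$ is monotone in $n$ for each $h>0$. Thus $\Fb(x)^{1/x}$ is monotone on the positive rationals, and by left-continuity on $(0,\infty)$. $\quad\Box$

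\section{Applications in shock, wear and repair models}

In the first three applications $T$ is a damage threshold. To pass from the number of shocks to the lifetime we use the following fact from \cite[Section 3]{EMP}, whose short proof we recall.

\begin{lemma}\label{lepois}
Let $P_0=1$ and $P_n\in[0,1]$, and put $\overline H(t)=e^{-t}\sum_{n\ge0}P_nt^n/n!$. If $P_n^{1/n}$ is decreasing (increasing) in $n\ge1$, then $\overline H(t)^{1/t}$ is decreasing (increasing) in $t>0$.
\end{lemma}

{\bf Proof:} Consider the decreasing case. Given $t_0>0$, choose $c\in[0,1]$ with $\overline H(t_0)=e^{-(1-c)t_0}$. The series $f(t)=\sum_n(P_n-c^n)t^n/n!$ vanishes at $t_0$, and there is a finite $k$ such that its coefficients are nonnegative for $n\le k$ and nonpositive for $n>k$. Hence $t^{-k}f(t)$ is decreasing. For $t>t_0$ we get $f(t)\le0$, that is, $\overline H(t)\le\overline H(t_0)^{t/t_0}$. The other case is the same with the signs reversed. $\quad\Box$

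\begin{cor}\label{coshock}
A device receives shocks according to a homogeneous Poisson process. The shocks cause nonnegative i.i.d.\ damages, and the device fails when the total damage exceeds $T$. Shock times, damages and $T$ are independent. If $T$ is IFRA (DFRA), then so is the lifetime of the device.
\end{cor}

{\bf Proof:} After a change of time scale, the survival function of the lifetime is the function $\overline H$ of Lemma \ref{lepois}, with $P_n$ as in (\ref{pn}). Apply Corollary \ref{corenew}. $\quad\Box$

\medskip The same proof applies to dependent damages satisfying condition b) of Theorem \ref{thifra} or of Theorem \ref{thdfra}, respectively. Next we consider wear which accumulates in continuous time. For a fixed threshold, the IFRA part of the following result is in \cite[Section 4]{EMP}.

\begin{cor}\label{cowear}
Let $\{Z(t):t\ge0\}$ be a Markov process on $[0,\infty)$ with increasing right-continuous paths and $Z(0)=0$. Assume that for each $h>0$ the law of $Z(t+h)-Z(t)$ given $Z(t)=z$ is stochastically increasing (decreasing) in $t$ and in $z$. If $T$ is independent of $Z$ and IFRA (DFRA), then the possibly infinite lifetime
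\[\tau=\inf\{t:Z(t)>T\}\]
is IFRA (DFRA). In particular, both conclusions hold for every subordinator.
\end{cor}

{\bf Proof:} Put $\phi(t)=P(Z(t)\le T)$. Fix $h>0$ and let $X_n=Z(nh)-Z((n-1)h)$, so that $P_n=\phi(nh)$. In the increasing case, Theorem \ref{thifra} applies by Remark \ref{remarkov}. In the decreasing case, condition b) of Theorem \ref{thdfra} holds because both $nh$ and $Z(nh)$ increase with $n$. Hence $\phi(t)^{1/t}$ is decreasing (increasing) on the positive rationals. Since $P(\tau>t)=\phi(t+)$, the result follows on taking limits from the right. $\quad\Box$

\medskip Marshall and Shaked \cite{MS} studied systems whose components have fixed thresholds and are damaged by the same shocks. For i.i.d.\ damage vectors, their IFRA conclusion remains true with independent IFRA thresholds. Recall that a coherent system is described by an increasing function $\varphi:\{0,1\}^d\to\{0,1\}$ with $\varphi(1,\dots,1)=1$, which gives the state of the system in terms of the states of its components.

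\begin{cor}\label{cosystem}
A coherent system receives shocks according to a homogeneous Poisson process. The $i$th shock causes damages $\mathbf X_i=(X_{i1},\dots,X_{id})$ to the components. The nonnegative vectors $\mathbf X_i$ are i.i.d., with arbitrary dependence among their coordinates. Component $j$ fails when its total damage exceeds $T_j$. If the $T_j$ are IFRA, and shock times, damages and $T_1,\dots,T_d$ are independent, then the lifetime of the system is IFRA.
\end{cor}

{\bf Proof:} Let $g_j$ be the failure rate average of $T_j$. Take i.i.d.\ standard exponential variables $\eta_{ij}$, independent of the damages. For a finite set $J$ of shocks, let $I_j(J)$ be the indicator of the event that
\[\eta_{ij}>X_{ij}\,g_j\Big(\sum_{l\in J}X_{lj}\Big)\quad\text{for all $i\in J$ such that $X_{ij}>0$}.\]
Given the damages, $I_1(J),\dots,I_d(J)$ are independent, and $I_j(J)$ equals 1 with the probability that $T_j\ge\sum_{l\in J}X_{lj}$. Hence $I(J)=\varphi(I_1(J),\dots,I_d(J))$ has expectation $P_{|J|}$, where $P_n$ now denotes the probability that the system survives $n$ shocks.

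As each $g_j$ is increasing, $I(J)$ can only increase when a shock is removed from $J$. Thus, for $J=\{1,\dots,n+1\}$, we have $I(J)\le\prod_{i\in J}I(J\setminus\{i\})^{1/n}$. Lemma \ref{lelw}, with $V_i=(\mathbf X_i,\eta_{i1},\dots,\eta_{id})$, gives $P_{n+1}\le P_n^{(n+1)/n}$. Lemma \ref{lepois} completes the proof. $\quad\Box$

\medskip Our last application is to Kijima's type I repair model \cite{Ki}, for which DFR preservation was proved in \cite[Prop.\ 4.1]{BS12b}. Here $N$ counts the failures of a repairable unit and $T$ is the length of the observation period. Let $L>0$ be the lifetime of a new unit, and let $q_n\ge0$ be the possibly random degree of the $n$th repair. The virtual age after $n$ repairs is $v_n=q_1X_1+\dots+q_nX_n$. Given $\cF_n=\sigma(X_1,q_1,\dots,X_n,q_n)$, the time $X_{n+1}$ has the residual life distribution of $L$ at age $v_n$. This is taken to be the point mass at 0 if $L$ cannot exceed $v_n$.

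\begin{cor}
In the type I repair model, let $T$ be independent of the process.
\begin{description}
\item{a)} If $L$ is DFR, all the $q_n$ equal the same constant and $T$ is IFRA, then $N(T)$ is d-IFRA.
\item{b)} If $L$ is IFR and $T$ is DFRA, then $N(T)$ is d-DFRA.
\end{description}
\end{cor}

{\bf Proof:} In a), the law of $X_{n+1}$ given the past is a stochastically increasing function of $S_n$, so Remark \ref{remarkov} and Theorem \ref{thifra} apply. In b), the residual life decreases stochastically with the age, and $v_n$ increases with $n$. So Theorem \ref{thdfra} applies. $\quad\Box$

\section{Examples: other dependence conditions and other ageing classes}

The conditions on the process in Theorems \ref{thifra} and \ref{thdfra} are not mirror images of each other. The first example shows that reversing the inequality in Theorem \ref{thdfra} b) does not give IFRA preservation.

\begin{exam}\rm Let $X_1$ be uniform on $\{1,2\}$. For $n\ge2$, let $X_n=3$ if $X_1=1$, and $X_n=2$ if $X_1=2$. The conditional laws increase along both paths. For a standard exponential $T$,
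\[P_n=e^{-2n}\,\frac{1+e^{2-n}}2 .\]
Hence $P_3^{1/3}<e^{-2}=\lim_nP_n^{1/n}$, and $N(T)$ is not d-IFRA.
\end{exam}

In \cite[Theorem 3.1]{BS12a}, the DFR property is shown to be preserved when, for each $n\ge0$ and conditionally on $X_1,\dots,X_n$, the pair $(X_{n+1},X_{n+2})$ is associated and $X_{n+2}\le_{ST}X_{n+1}$. This condition does not suffice for DFRA.

\begin{exam}\rm Let $X_1$ be uniform on $\{1,2\}$. Given $X_1$, let $X_2,X_3,\dots$ be i.i.d.\ on $\{1,2\}$, taking the value 2 with probability $1/4$ if $X_1=1$ and $3/4$ if $X_1=2$. Then $X_2$ has the same law as $X_1$ and is stochastically increasing in $X_1$, so the pair is associated. Later pairs are conditionally i.i.d. Thus the above condition holds.

For a large integer $n$, put
\[R(x)=\min\{x,\max\{7n/5,\,7x/8\}\}.\]
This function is increasing, and $R(x)/x$ is decreasing. It equals $x$ for $x\le7n/5$ and $7x/8$ for $x\ge8n/5$. The conditional means of $S_k$ given $X_1=1$ and $X_1=2$ are $(5k-1)/4$ and $(7k+1)/4$. By Hoeffding's inequality there is $c>0$ such that, for $k=n$ and $k=n+1$,
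\[ER(S_k)=\frac12\cdot\frac{5k-1}4+\frac12\cdot\frac78\cdot\frac{7k+1}4+O(e^{-cn})=\frac{89k-1}{64}+O(e^{-cn}).\]
We can therefore fix $n$ such that $ER(S_n)/n<ER(S_{n+1})/(n+1)$. Let $T$ have the DFRA survival function $e^{-\varepsilon R}$. As $\varepsilon\downarrow0$ we have $-\log P_k=\varepsilon ER(S_k)+O(\varepsilon^2)$. For small $\varepsilon$ it follows that $P_{n+1}^{1/(n+1)}<P_n^{1/n}$, so $N(T)$ is not d-DFRA.
\end{exam}

We end by placing Corollary \ref{corenew} among the other ageing classes. Say that a class is \emph{preserved} if $N(T)$ belongs to its discrete version for every $T$ in the class and every renewal process independent of $T$. The cases NBU, NWU and DFR of the next result are known (see \cite{EMP} and \cite{BS08}), as is the fact that IFR preservation needs conditions on the process. We include them for completeness.

\begin{theorem}\label{thclass}
Among the twelve classes in Definitions \ref{deffra} and \ref{defother}, the preserved ones are exactly IFRA, DFRA, NBU, NWU and DFR.
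\end{theorem}

{\bf Proof:} The classes IFRA and DFRA are preserved by Corollary \ref{corenew}. For NBU and NWU, take expectations in the defining inequality with $x=S_n$ and $y=S_{n+k}-S_n$. For DFR, log-convexity gives
\[\Fb(s+x)\Fb(s+y)\le\Fb(s)\Fb(s+x+y),\]
so that $(E\Fb(s+X_1))^2\le\Fb(s)E\Fb(s+S_2)$. Taking square roots, integrating $s$ with respect to the law of $S_n$ and using the Cauchy--Schwarz inequality, we get $P_{n+1}^2\le P_nP_{n+2}$.

For IFR, let $T$ be uniform on $(3,4)$ and let the $X_n$ be uniform on $\{1,3\}$. Then $P_1=1$, $P_2=1/4$ and $P_3=1/8$, so $P_2^2<P_1P_3$.

For the six remaining classes take $X_n=1$, so that $P_n=\Fb(n)$. Since $M_2=M_0-1-P_1$, the d-HNBUE inequality at $n=2$ is equivalent to
\begin{equation}M_0\le\frac1{1-P_1},\label{two}\end{equation}
and the d-HNWUE inequality at $n=2$ is its reverse.

Let $T$ have failure rate 1 on $[0,3/2)$, 0 on $[3/2,2)$ and 2 on $[2,\infty)$. On these intervals $M/\Fb$ equals $1$, $5/2-x$ and $1/2$, so $T$ is DMRL. However,
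\[M_0>1+e^{-1}+e^{-3/2}>1.59>\frac1{1-e^{-1}},\]
which violates (\ref{two}). Hence none of DMRL, NBUE and HNBUE is preserved.

Finally, let $\Fb(x)=e^{-4x}$ for $x\le15/8$, and $\Fb(x)=\frac12e^{-15/4-2x}$ for $x>15/8$. Then $M/\Fb$ equals $1/4$ on the first interval and $1/2$ on the second, so $T$ is IMRL. Here $P_1=e^{-4}$ and
\[M_2=\frac{e^{1/4}}{2(1-e^{-2})}\,e^{-8}<P_1^2.\]
Thus $M_0<1+P_1+P_1^2$, and (\ref{two}) holds strictly. Hence none of IMRL, NWUE and HNWUE is preserved. $\quad\Box$

\end{document}
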